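\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ax}{\alpha_{\mX}}
\newcommand{\ay}{\alpha_{\mY}}
\newcommand{\ox}{\mO_{\mX}}
\newcommand{\oy}{\mO_{\mY}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Approachability with Approximation Algorithms\\ in Finite Time and without the Adversary's Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Blackwell's approachability problem with non-negative losses, when the action sets of the player and the adversary are given by approximation oracles with ratios $\ax\ge1$ and $\ay\le1$. Garber and Massalha showed that if $S$ is approachable, then the downward closure of $\ax\ay^{-1}S$ can be approached at rate $O(1/\sqrt T)$ with $O(T^3)$ oracle calls. We improve the scaling, the rate and the number of calls together. For every $\gamma\in(0,1]$, our algorithm brings the average loss \emph{inside} the downward closure of $(1+\gamma)\ax S$ once $T\ge\tilde O(nd/(\ay\gamma^3))$, where $n$ and $d$ are the dimensions of the player's actions and of the losses. It makes $\tilde O(n^2d/\gamma^2)$ calls in the entire game, however long the game is. (For degenerate targets an arbitrarily small additive error is allowed, which affects neither bound.) Both exponents of $\gamma$ are optimal. With no oracle for the adversary's set, the same target is approached at rate $\tilde O(1/T)$.
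\end{abstract}

\section{Introduction}
Blackwell's approachability theorem \cite{blackwell} extends the minimax theorem to repeated games with vector-valued losses. On round $t$ the \emph{player} selects $x_t$ in a convex compact set $\mX$, the \emph{adversary} replies with $y_t$ in a convex compact set $\mY$, and the player suffers a bi-linear loss $\ell(x_t,y_t)$. A closed convex set $S$ is \emph{approachable} if the player can drive the distance from the average loss to $S$ to zero. Blackwell determined which convex sets are approachable, and gave a strategy whose distance after $T$ rounds is $O(1/\sqrt T)$.

That strategy optimizes over $\mX$ and $\mY$, which is NP-hard in many combinatorial games. Garber and Massalha \cite{gm} therefore considered non-negative games in which the two sets can only be queried through approximation algorithms, with ratios $\ax\ge1$ and $\ay\le1$. They showed that the \emph{downward closure} of $\ax\ay^{-1}S$, i.e., the set of vectors lying coordinate-wise below one of its points, is approached at rate $O(1/\sqrt T)$. Their algorithm makes $O(T^3)$ calls to one oracle and $O(T^2)$ to the other, or $O(T^2)$ calls when only one set is hard. The factor $\ax$ is unavoidable, since the player's oracle may hide the good actions forever. The adversary's oracle can hide actions too, but the adversary reveals a hidden action by using it. It is thus natural to ask whether the factor $\ay^{-1}$ is needed.

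For example, suppose that the player selects distributions over the vertex covers of a graph of maximum degree $\Delta$, and that the adversary selects an independent set of vertices to be charged. Coordinate $i$ of the loss counts the charged vertices of the cover that belong to party $i$. Elementary algorithms give $\ax=2$ and $\ay=1/\Delta$, so the scaling in \cite{gm} is $2\Delta$. Ours is arbitrarily close to $2$.

We prove that $\ay^{-1}$ can be replaced by $1+\gamma$ for any $\gamma>0$. Moreover, this smaller target is reached after a number of rounds that depends only on $\gamma$, $\ay$ and the dimensions, and the number of oracle calls does not grow with $T$. Neither bound involves the size of the losses or the shape of $S$. We also treat a player who has no oracle for $\mY$, and the case $\ay=1$, in which the target of \cite{gm} leaves no room for $\gamma$. Lower bounds show that the dependence on $\gamma$ is the right one.

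Our approach replaces the additive reduction from approachability to online convex optimization \cite{abh,shimkin}, on which \cite{gm} builds, by a multiplicative one. The player keeps a budget for each coordinate of the loss, and prices the coordinate at the reciprocal of its budget. Prices are frozen during an epoch, which ends when the priced loss reaches a small constant. A logarithmic potential bounds the number of epochs independently of $T$. Steps of such variable length are familiar from width-independent packing algorithms \cite{gk}. Within an epoch we run a cutting-plane method as a mistake-bounded learner, as in \cite{mt}. The adversary's oracle only serves to limit the damage of a mistake and to choose coordinates in which few mistakes suffice. This is why $\ay$ appears in the horizon and not in the scaling.

The closest other work is on \emph{opportunistic approachability} \cite{bms,marinov}. For an explicitly given $\mX$, Marinov et al.\ \cite{marinov} adapt to the actions that the adversary actually uses, at rate $O(T^{-1/4})$ efficiently and $O(T^{-1/3})$ inefficiently. Running a fresh learner against a frozen direction in each epoch is also the basis of their algorithms. Any additive rate eventually places the loss inside an enlarged positive target, but only after a time that depends on the ratio between the largest loss and the smallest scale of $S$. Our bounds are free of this ratio. Fast rates for special targets are studied in \cite{pm}, and multiplicative guarantees for vector costs, relative to the best fixed action, in \cite{ks,kms}. Finally, we obtain feasible actions from the player's oracle by the decomposition method of Carr and Vempala \cite{cv}. Versions of it have been used for zero-sum games \cite{hlp}, and in \cite{garber,hhll} to speed up online linear optimization with approximation algorithms \cite{kkl}.

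\section{Preliminaries}
\subsection{Notation}
The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean. We write $\mB_+(R)$ for the set of non-negative vectors of norm at most $R$, $\one$ for the all-ones vector, $e_i$ for the standard basis vectors, and $z^+$ for the positive part of $z$. Vector inequalities, strict or not, are coordinate-wise. For a convex compact set $K$, we let $R_K>0$ be a known bound on the norms of its points, $h_K(w)=\max_{z\in K}\ip wz$, and
\[
K_\downarrow=\{z : z\le z'\text{ for some }z'\in K\}.
\]
The support function of $K_\downarrow$ equals $h_K$ on non-negative vectors and is infinite elsewhere. Hence
\begin{equation}\label{eq:dist}
\dist(z,K_\downarrow)=\max_{w\in\mB_+(1)}\{\ip wz-h_K(w)\}.
\end{equation}
The notation $\tilde O,\tilde\Omega$ hides logarithmic factors.

\subsection{Blackwell's Approachability}
\begin{definition}[Blackwell instance]
An instance $(\mX,\mY,\ell,S)$ consists of convex compact sets $\mX\subset\R^n$ and $\mY\subset\R^m$, a bi-linear map $\ell:\R^n\times\R^m\to\R^d$, and a closed convex set $S\subset\R^d$. The average loss is $\bar\ell_T=\frac1T\sum_{t=1}^T\ell(x_t,y_t)$. We call $S$ approachable if some strategy of the player ensures $\dist(\bar\ell_T,S)\to0$ against every sequence in $\mY$.
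\end{definition}

\begin{theorem}[\cite{blackwell}, see also \cite{abh}]\label{thm:blackwell}
The set $S$ is approachable if and only if for every $y\in\mY$ there is $x\in\mX$ with $\ell(x,y)\in S$.
\end{theorem}

For $w\in\R^d$, let $A_w$ be the matrix with $x^\top A_wy=\ip w{\ell(x,y)}$, and let
\[
v(w)=\min_{x\in\mX}\max_{y\in\mY}x^\top A_wy .
\]
We put $\|\ell\|=\max_{\|x\|,\|y\|\le1}\|\ell(x,y)\|$ and $G=\|\ell\|R_\mX R_\mY$, and exclude the trivial case $\ell=0$.

\section{Setup and Main Result}
We work in the model of \cite{gm}.

\begin{definition}[approximation oracles]
Given a non-negative vector $c$, the oracles $\ox$ and $\oy$, with known ratios $\ax\ge1$ and $\ay\in(0,1]$, return points of $\mX$ and $\mY$, respectively, such that
\[
\ip c{\ox(c)}\le\ax\min_{x\in\mX}\ip cx,\qquad \ip c{\oy(c)}\ge\ay\max_{y\in\mY}\ip cy .
\]
\end{definition}

A set that is easy to optimize over has ratio $1$. The player knows $\ell$ and $T$, and has an exact linear optimization oracle for $S$. The term \emph{oracle calls} refers to $\ox$ and $\oy$.

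\begin{assumption}\label{ass}
$\mX\subset\R^n_+$, $\mY\subset\R^m_+$, $\ell(\R^n_+\times\R^m_+)\subseteq\R^d_+$, and $S$ is compact and approachable.
\end{assumption}

Our algorithms use approachability only through the following consequence of Theorem \ref{thm:blackwell}:
\begin{equation}\label{eq:resp}
\forall y\in\mY\ \ \exists x\in\mX:\quad \ell(x,y)\in S_+:=S_\downarrow\cap\R^d_+ .
\end{equation}
By the minimax theorem, \eqref{eq:resp} gives
\begin{equation}\label{eq:value}
0\le v(w)\le h_{S_+}(w)\le h_S(w)\qquad\text{for all }w\ge0 .
\end{equation}
We call $S$ \emph{positive} if $S\subset\R^d_+$ and $S$ contains a vector $s>0$.

\paragraph*{Which scaling is possible?}
The convex set $S_\downarrow$ contains the origin, so $(\beta S)_\downarrow$ grows with $\beta>0$, and a smaller scaling is a stronger guarantee. As in \cite{gm}, a player who obtains actions from $\ox$ cannot beat $\ax$: take $\mX=[1,\ax]$, $\mY=S=\{1\}$, $\ell(x,y)=xy$, and an oracle that always returns $\ax$. Our main result says that every larger scaling is attained in finite time.

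\begin{theorem}[main result]\label{thm:main}
Let $(\mX,\mY,\ell,S)$ satisfy Assumption \ref{ass}, and let $\gamma\in(0,1]$ and $\xi>0$. There are deterministic algorithms with the following guarantees.
\begin{enumerate}
\item For every $T\ge T_0=\tilde O\big(\frac{d}{\ay\gamma^2}+\frac{(1-\ay)nd}{\ay\gamma^3}\big)$, the distance from $\bar\ell_T$ to $((1+\gamma)\ax S)_\downarrow$ is at most $\xi$, and it is zero if $S$ is positive. The total numbers of calls to $\ox$ and $\oy$ are $\tilde O(n^2d/\gamma^2)$ and $\tilde O(nd/\gamma^2)$. These three bounds, including their logarithmic factors, depend only on $n,d,\gamma$ and $\ay$.
\item Without any call to $\oy$, the set $((1+\gamma)\ax S)_\downarrow$ is approached at rate $O(\log^2T/T)$ with $O(\log^3T)$ calls to $\ox$ in total. The hidden factors are polynomial in $n,d,1/\gamma$, and the rate is proportional to $\ax G$.
\item For every $T$, the set $(\ax\ay^{-1}S)_\downarrow$ is approached at the dimension-free rate $O(1/\sqrt T)$ with $\tilde O(n^2T)$ calls to $\ox$ and $\tilde O(nT)$ calls to $\oy$.
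\end{enumerate}
Conversely, consider deterministic players that mix outputs of $\ox$. Already in polylogarithmic dimension, the guarantee of part 1 requires $\tilde\Omega(\gamma^{-2})$ calls to $\ox$, and for fixed $\ay<1$ it requires $T_0=\tilde\Omega(\gamma^{-3})$. For $\ay=1$, the guarantee of part 3 requires $\tilde\Omega(T)$ calls to each oracle.
\end{theorem}

The precise statements are Theorems \ref{thm:both}, \ref{thm:noy}, \ref{thm:exact} and \ref{thm:lower}. When $\ay<1$, parts 1 and 2 with any $\gamma\le1-\ay$ improve the main theorem of \cite{gm} in its scaling, its rate and its number of calls. Part 3 covers the remaining case $\ay=1$. Our call counts depend explicitly on the dimensions and those of \cite{gm} do not, so the comparison concerns horizons above a fixed polynomial in the parameters. Besides querying oracles, our algorithms only perform matrix-vector operations, run a cutting-plane method, and solve linear programs of polynomial size.

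\section{Budget-based Approachability with a Safe Learner}
This section presents our meta-algorithm. We first review two known tools that will be needed to implement it.

\subsection{Cutting planes}
A cutting-plane method proposes points one at a time, and each proposal $p$ is answered by a vector $g$, called a \emph{cut}. The cut \emph{spares} a set $Q$ if $\ip g{p'-p}<0$ for all $p'\in Q$.

\begin{theorem}[Vaidya \cite{vaidya}, see also {\cite[Section 2.3]{bubeck}}]\label{thm:cp}
For $n\ge1$ and $\delta\in(0,1]$ there is a deterministic method $\mathrm{CP}(n,\delta)$, using polynomially many arithmetic operations, that proposes points of $[0,2]^n$ and stops after at most $M(n,\delta)=O(n\log(2n/\delta))$ cuts. When it stops, no cube $z+[0,\delta]^n\subseteq[0,2]^n$ is spared by all the cuts.
\end{theorem}

Indeed, Vaidya's method keeps a polytope containing all points of the box that satisfy the cuts, and its volume falls below $\delta^n$ within this many steps. A center outside the box is cut off by a facet of the box without being proposed, and a zero cut stops the method at once.

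\subsection{Separation or domination}
The next lemma is a version of the decomposition procedures of \cite{cv,garber,hhll}. We include the proof because we need a form in which the size of the oracle's outputs plays no role.

\begin{lemma}\label{lem:dom}
Let $\mO:\R^n_+\to\R^n_+$ be any map, $p\in[0,2]^n$ and $\delta\in(0,1]$. With at most $M(n,\delta)$ evaluations of $\mO$, one can find either a vector $c\ge0$ with $\ip c{\mO(c)}>\ip cp$, or a convex combination $a$ of outputs of $\mO$ with $\|(a-p)^+\|_1\le2n\delta$.
\end{lemma}
\begin{proof}
Run $\mathrm{CP}(n,\delta)$. At a proposal $c_j$, compute $a_j=\mO(c_j)$. If $\ip{c_j}{a_j-p}>0$, return $c_j$. Otherwise answer with the cut $p-a_j$.

Suppose that the method stops, and that some $c^*\in[0,1]^n$ has $\ip{c^*}{a_j-p}>2n\delta$ for all $j$. Since $a_j\ge0$ and $\|p\|_1\le2n$, every $c\in c^*+[0,\delta]^n$ then satisfies $\ip c{a_j-p}>0\ge\ip{c_j}{a_j-p}$. All cuts spare this cube, which contradicts Theorem \ref{thm:cp}. By linear programming duality,
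\[
\min_{a\in\conv\{a_j\}}\|(a-p)^+\|_1=\max_{c\in[0,1]^n}\min_j\ip c{a_j-p}\le2n\delta ,
\]
and we return a minimizer of the left-hand side.
\end{proof}

\subsection{Approachability with safe learners}
The meta-algorithm needs two components. The first relaxes the halfspace oracle of \cite{abh}: it may fail on a few rounds, provided that no failure is too costly.

\begin{definition}[safe learner]\label{def:safe}
A $(\lambda,M)$-safe learner receives $w\ge0$ and $h>0$ with $h\ge v(w)$. Against every sequence $(y_t)$ in $\mY$ it plays actions $x_t\in\mX$ such that
\begin{enumerate}
\item[i.] $\ip w{\ell(x_t,y_t)}\le\lambda h/\ay$ on every round;
\item[ii.] $\ip w{\ell(x_t,y_t)}\le\lambda h$ on all but at most $M$ rounds.
\end{enumerate}
\end{definition}

The second component supplies the vectors that are added to the budget.

\begin{definition}[allowance rule]
An allowance rule with tolerance $\zeta\ge0$ consists of a vector $b>0$ and a map $\sigma$ such that, for all $w>0$,
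\[
b,\ \sigma(w)\in(S+\zeta\one)_\downarrow,\qquad 0\le\sigma(w)\le d\,b,\qquad \sigma(w)\ne0,\qquad \ip w{\sigma(w)}\ge v(w).
\]
\end{definition}

If $S$ is positive, let $\sigma(w)$ maximize $\ip w\cdot$ over $S$ and let $b=\frac1d\sum_i\sigma(e_i)$. By \eqref{eq:value}, this is an allowance rule with tolerance $0$. General targets are handled by the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:allow}
For every $\zeta>0$ there is an allowance rule with tolerance $\zeta$ for which computing $b$, or one value of $\sigma$, takes $\mathrm{poly}(d,\log(2+R_S/\zeta))$ linear optimizations over $S$.
\end{lemma}

\begin{algorithm}[H]
\caption{Budget-based approachability}\label{alg:meta}
\begin{algorithmic}[1]
\STATE \textbf{input:} a $(\lambda,M)$-safe learner, an allowance rule $(b,\sigma)$, $\theta\in(0,1/8]$, $T$
\STATE $u_1\gets\theta Tb$
\FOR{epochs $k=1,2,\dots$, as long as rounds remain}
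\STATE $w_k(i)\gets1/u_k(i)$ for all $i$;\quad $\sigma_k\gets\sigma(w_k)$;\quad $h_k\gets\ip{w_k}{\sigma_k}$;\quad $Z_k\gets0$
\IF{$h_k>\theta\ay$}
\STATE $\tau_k\gets\theta/h_k$ \COMMENT{\emph{idle} epoch: no round is played}
\ELSE
\STATE start a new safe learner with input $(w_k,h_k)$ \COMMENT{\emph{active} epoch}
\WHILE{$\ip{w_k}{Z_k}<\theta$ and rounds remain}
\STATE play the learner's action $x_t$, observe $y_t$, and set $Z_k\gets Z_k+\ell(x_t,y_t)/\lambda$
\ENDWHILE
\STATE $\tau_k\gets\ip{w_k}{Z_k}/h_k$
\ENDIF
\STATE $u_{k+1}\gets u_k+(1+4\theta)\tau_k\sigma_k-Z_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\tau_k$ is the number of rounds' worth of allowance that epoch $k$ receives. We will show that the budget $u_k$ stays positive and that $\sum_k\tau_k$ hardly exceeds $T$.

\begin{theorem}\label{thm:meta}
Let the allowance rule have tolerance $\zeta$, let $\Lambda=d\log(2d/\theta)$, and suppose that
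\begin{equation}\label{eq:T0}
T\ge\frac{2\Lambda}{\ay\theta^2}\left(1+\frac{(1-\ay)M}{\theta}\right).
\end{equation}
Then Algorithm \ref{alg:meta} has at most $2\Lambda/\theta^2$ active epochs and at most $2\Lambda/\theta$ idle epochs, and
\[
\bar\ell_T\in\big((1+7\theta)\lambda\,(S+\zeta\one)\big)_\downarrow .
\]
\end{theorem}
\begin{proof}
We first analyze one epoch, assuming $u_k>0$. Let $\beta_k=\ip{w_k}{Z_k}$. A round of an active epoch adds at most $h_k/\ay\le\theta$ to this quantity, so $\beta_k\le2\theta$. Write $u_{k+1}(i)/u_k(i)=1+a_i-c_i$, where $a_i=(1+4\theta)\tau_kw_k(i)\sigma_k(i)$ and $c_i=w_k(i)Z_k(i)$. These numbers are non-negative, with $\sum_ia_i=(1+4\theta)\tau_kh_k$ and $\sum_ic_i=\beta_k<1$. Therefore $u_{k+1}>0$, and by induction all budgets are positive. Moreover,
\[
\prod_{i=1}^d\frac{u_{k+1}(i)}{u_k(i)}\ \ge\ \prod_{i=1}^d(1+a_i)(1-c_i)\ \ge\ \big(1+(1+4\theta)\tau_kh_k\big)(1-\beta_k).
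\]
In an idle epoch, $\beta_k=0$ and $\tau_kh_k=\theta$, so the right-hand side is at least $1+\theta$. In an active epoch, $\tau_kh_k=\beta_k$, so it equals
\[
1+4\theta\beta_k-(1+4\theta)\beta_k^2\ \ge\ 1+\theta\beta_k ,
\]
where we used $(1+4\theta)\beta_k\le3\theta$. This is at least $1+\theta^2$ unless the epoch is the last one.

Next we prove by induction on $k$ that
\begin{equation}\label{eq:tau}
\sum_{j\le k}\tau_j\le(1+\theta)T .
\end{equation}
Suppose that this holds for $k-1$. Since $\sigma_j\le db$, we get
\[
u_k\le\big(\theta+(1+4\theta)(1+\theta)d\big)Tb\le2dTb,
\]
and hence $\log\prod_i(u_k(i)/u_1(i))\le\Lambda$. So among epochs $1,\dots,k$, at most $1+\Lambda/\log(1+\theta^2)\le2\Lambda/\theta^2$ are active and at most $1+\Lambda/\log(1+\theta)\le2\Lambda/\theta$ are idle. An idle epoch has $\tau_j\le1/\ay$. By Definition \ref{def:safe}, an active epoch of $T_j$ rounds has $\tau_j\le T_j+M(1/\ay-1)$. Consequently,
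\[
\sum_{j\le k}\tau_j\le T+\frac{2\Lambda}{\theta^2}\cdot\frac{(1-\ay)M}{\ay}+\frac{2\Lambda}{\theta\ay}\le(1+\theta)T
\]
by \eqref{eq:T0}. This proves \eqref{eq:tau}, and with it the bounds on the numbers of epochs.

Finally, the budget is positive after the last epoch, which gives
\[
\frac T\lambda\,\bar\ell_T=\sum_kZ_k\le\theta Tb+(1+4\theta)\sum_k\tau_k\sigma_k .
\]
The vectors $b$ and $\sigma_k$ are non-negative points of the convex set $(S+\zeta\one)_\downarrow$. Their coefficients sum to at most $(\theta+(1+4\theta)(1+\theta))T\le(1+7\theta)T$, and the theorem follows.
\end{proof}

\section{Approximation Oracles for both $\mX$ and $\mY$}
We now construct a safe learner with $\lambda=(1+\theta)\ax$ and prove part 1 of Theorem \ref{thm:main}.

\subsection{Implementing the safe learner}
The prices in Algorithm \ref{alg:meta} can be very unbalanced. The learner therefore begins by using $\oy$ to estimate the largest cost $\nu_j$ that the adversary can put on coordinate $j$ of $x$, and then works with the rescaled coordinates $\nu_jx(j)$. With $A$ and $\nu$ as in Algorithm \ref{alg:safe}, define for $y\in\mY$
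\[
\hat y(j)=(Ay)(j)/\nu_j\quad\text{if }\nu_j>0,\qquad \hat y(j)=0\quad\text{otherwise}.
\]

\begin{algorithm}[H]
\caption{Safe learner using approximation oracles for $\mX$ and $\mY$}\label{alg:safe}
\begin{algorithmic}[1]
\STATE \textbf{input:} $w\ge0$, $h>0$ with $h\ge v(w)$, and $\theta\in(0,1]$
\STATE $A\gets A_w/(\ax h)$;\quad $\delta\gets\theta\ay/(3n)$
\STATE $\nu_j\gets e_j^\top A\,\oy(A^\top e_j)$ for $j=1,\dots,n$;\quad $V\gets\mathrm{diag}(\nu)$
\FOR{each point $p$ proposed by $\mathrm{CP}(n,\delta)$}
\STATE apply Lemma \ref{lem:dom} to $p$, $\delta$ and the map $\mO(c)=V\ox(Vc)$
\IF{it returns a vector $c$ with $\ip c{\mO(c)}>\ip cp$}
\STATE answer $p$ with the cut $-c$
\ELSE
\STATE write the returned point as $Vx$, where $x$ is a convex combination of outputs of $\ox$
\STATE $y\gets\oy(A^\top x)$
\WHILE{$x^\top Ay\le1+\theta$}
\STATE play $x_t=x$, observe $y_t$, and set $y\gets y_t$
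\ENDWHILE
\STATE answer $p$ with the cut $\hat y$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
Let $M=M(n,\delta)=O(n\log(2n/(\theta\ay)))$. Algorithm \ref{alg:safe} is a $((1+\theta)\ax,M)$-safe learner. Over any number of rounds it makes at most $M^2$ calls to $\ox$ and at most $M+n$ calls to $\oy$.
\end{lemma}
\begin{proof}
The matrix $A$ is non-negative by Assumption \ref{ass}, so all queries are legal. The guarantee of $\oy$ gives $0\le(Ay)(j)\le\nu_j/\ay$ for all $y\in\mY$. Hence
\begin{equation}\label{eq:hat}
\hat y\in[0,1/\ay]^n\quad\text{and}\quad x^\top Ay=\ip{Vx}{\hat y}\qquad\text{for all }x\in\R^n,\ y\in\mY .
\end{equation}
Let $x_w\in\mX$ attain $v(w)$ and put $x^*=\ax x_w$. Then $x^{*\top}Ay\le1$ for all $y\in\mY$. Taking $y=\oy(A^\top e_j)$ and dropping non-negative terms gives $\nu_jx^*(j)\le1$. Thus the cube
\[
Q=Vx^*+[0,\delta]^n
\]
lies in $[0,2]^n$. We claim that every cut spares $Q$. Fix $p'\in Q$.

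For a cut $-c$, the guarantee of $\ox$ gives
\[
\ip cp<\ip{Vc}{\ox(Vc)}\le\ax\ip{Vc}{x_w}=\ip c{Vx^*}\le\ip c{p'} .
\]
For a cut $\hat y$ we have $x^\top Ay>1+\theta$ and $\|(Vx-p)^+\|_1\le2n\delta$. Using \eqref{eq:hat} and $n\delta/\ay=\theta/3$,
\[
\ip{\hat y}{p}\ \ge\ x^\top Ay-\frac{2\theta}3\ >\ 1+\frac\theta3\ \ge\ x^{*\top}Ay+\frac\theta3\ \ge\ \ip{\hat y}{p'} .
\]
This proves the claim. By Theorem \ref{thm:cp}, the method never stops, so it makes at most $M$ proposals. Each proposal costs at most $M$ calls to $\ox$ and at most one call to $\oy$.

An action $x$ is played only if $x^\top A\,\oy(A^\top x)\le1+\theta$. This implies $x^\top Ay\le(1+\theta)/\ay$ for all $y\in\mY$, which is property \emph{i}. Every round with $x_t^\top Ay_t>1+\theta$ causes a cut, which gives property \emph{ii}.
\end{proof}

\subsection{Combining the components}
\begin{theorem}\label{thm:both}
Let Assumption \ref{ass} hold, let $\gamma\in(0,1]$ and $\xi>0$, and put $L=\log(2nd/(\gamma\ay))$. Run Algorithm \ref{alg:meta} with $\theta=\gamma/9$ and the following components:
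\begin{itemize}
\item the safe learner is Algorithm \ref{alg:safe}, with the same $\theta$;
\item the allowance rule has tolerance $0$ if $S$ is positive, and $\xi/(2\ax\sqrt d)$ otherwise.
\end{itemize}
There is a threshold
\[
T_0=O\left(\frac{dL}{\ay\gamma^2}+\frac{(1-\ay)\,ndL^2}{\ay\gamma^3}\right)
\]
such that for every $T\ge T_0$ we have $\dist(\bar\ell_T,((1+\gamma)\ax S)_\downarrow)\le\xi$, and $\bar\ell_T\in((1+\gamma)\ax S)_\downarrow$ if $S$ is positive. In total, the algorithm makes $O(n^2dL^3/\gamma^2)$ calls to $\ox$ and $O(ndL^2/\gamma^2)$ calls to $\oy$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:safe}, Theorem \ref{thm:meta} applies with $\lambda=(1+\theta)\ax$, $M=O(nL)$ and $\Lambda=O(dL)$. Let $T_0$ be the right-hand side of \eqref{eq:T0}. Since $(1+7\theta)(1+\theta)\le1+9\theta=1+\gamma$, we obtain $\bar\ell_T\in((1+\gamma)\ax(S+\zeta\one))_\downarrow$. Its distance to $((1+\gamma)\ax S)_\downarrow$ is therefore at most $2\ax\zeta\sqrt d$. Oracle calls occur only in the at most $2\Lambda/\theta^2$ active epochs, and Lemma \ref{lem:safe} bounds their number in each.
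\end{proof}

The optimal scaling $\ax$ itself is also efficiently approachable. Indeed, $\bar\ell_T/(1+\gamma)$ is within $\gamma G$ of $\bar\ell_T$, so $\dist(\bar\ell_T,(\ax S)_\downarrow)\le\gamma G+\xi$. The smallest $\gamma$ allowed by Theorem \ref{thm:both}, with $\xi=\gamma G$, gives the rate $\tilde O\big(G\,(nd/(\ay T))^{1/3}\big)$.

\section{An Approximation Oracle for $\mX$ Only}
Suppose now that the player is told nothing about $\mY$ except the bound $R_\mY$. We prove part 2 of Theorem \ref{thm:main} by enlarging $\mY$ until it has a trivial oracle. The ratio of this oracle is very poor, but Theorem \ref{thm:both} does not charge the ratio to the scaling.

\begin{theorem}\label{thm:noy}
Let Assumption \ref{ass} hold and let $\gamma\in(0,1]$. There is an algorithm that makes $O(n^2d\gamma^{-2}\log^3(3T))$ calls to $\ox$, makes no call to $\oy$, and guarantees
\[
\dist\big(\bar\ell_T,((1+\gamma)\ax S)_\downarrow\big)=O\left(\frac{\ax G\,nd\log^2(3T)}{\gamma^3\,T}\right).
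\]
\end{theorem}
\begin{proof}
Let $c_1\ge1$ be an absolute constant such that $T_0\le c_1ndL^2/(\ay\gamma^3)$ in Theorem \ref{thm:both}, and set $\beta=c_1nd\log^2(3T)/(\gamma^3T)$. If $\beta>1$, any play will do, because the target contains the origin and $\|\bar\ell_T\|\le G$. Otherwise, define
\[
\mY'=\conv\big(\mY\cup\mB_+(\beta R_\mY)\big),\qquad S'=S+\mB_+(\beta G).
\]
The map $c\mapsto\beta R_\mY c/\|c\|$, with $0\mapsto0$, is an oracle of ratio $\beta$ for $\mY'$. Linear optimization over $S'$ reduces to linear optimization over $S$.

Every $y'\in\mY'$ is a convex combination of some $y\in\mY$ and some $y''\in\mB_+(\beta R_\mY)$. If $\ell(x,y)\in S$, then $\ell(x,y')\le\ell(x,y)+\ell(x,y'')\in S'$. So $(\mX,\mY',\ell,S')$ satisfies \eqref{eq:resp}, which is all that Theorem \ref{thm:both} uses of approachability. For this instance $L=\log(2nd/(\gamma\beta))\le\log(3T)$, and hence $T_0\le T$. We apply Theorem \ref{thm:both} to it with $\xi=\beta G$. Passing from $S'$ back to $S$ adds at most $2\ax\beta G$ to the distance.
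\end{proof}

The order $1/T$ cannot be improved. Let $\mX$ be the simplex in $\R^2$, $\ell(x,y)=\ip xy$ and $S=\{0\}$, and let $\mY$ be either $\{e_1\}$ or $\{e_2\}$. In one of the two cases the first round costs at least $1/2$.

\section{The Scaling $\ax\ay^{-1}$ without Slack}
For part 3 of Theorem \ref{thm:main} we return to the additive reduction of \cite{shimkin,gm}, and use the first action of the safe learner as its halfspace oracle. The saving is of the same kind as that obtained in \cite{hhll} for online linear optimization. We use the following guarantee of online gradient descent (OGD) \cite{zinkevich}. On $\mB_+(1)$, started at $0$ with step-size $1/(G'\sqrt T)$, it has regret at most $G'\sqrt T$ against $T$ convex functions whose subgradients have norm at most $G'$.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} hold, and put $\alpha=\ax/\ay$ and $G'=\alpha(R_S+G)$. For every $T$ there is an algorithm with
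\[
\dist(\bar\ell_T,(\alpha S)_\downarrow)\le3G'/\sqrt T
\]
that makes $O(n^2T\log^2(2nT/\ay))$ calls to $\ox$ and $O(nT\log(2nT/\ay))$ calls to $\oy$.
\end{theorem}
\begin{proof}
Let $\theta=1/\sqrt T$. Generate $w_t\in\mB_+(1)$ by OGD on the functions $f_t(w)=\alpha h_S(w)-\ip w{\ell(x_t,y_t)}$, whose subgradients have norm at most $G'$. Let $x_t$ be the first action of Algorithm \ref{alg:safe} on the input $w_t$, $h=h_S(w_t)+\theta G$ and $\theta$. This input is legal by \eqref{eq:value}. Property \emph{i} gives
\[
\ip{w_t}{\ell(x_t,y_t)}\le\alpha(1+\theta)\big(h_S(w_t)+\theta G\big)\le\alpha h_S(w_t)+2\theta G',
\]
that is, $f_t(w_t)\ge-2\theta G'$. By \eqref{eq:dist} and the regret bound,
\[
T\dist(\bar\ell_T,(\alpha S)_\downarrow)=-\min_{w\in\mB_+(1)}\sum_tf_t(w)\le G'\sqrt T-\sum_tf_t(w_t)\le3G'\sqrt T .
\]
Lemma \ref{lem:safe} bounds the number of calls on each round.
\end{proof}

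\section{Lower Bounds}
We now prove the converse statements in Theorem \ref{thm:main}. Call a player \emph{oracle-based} if it is deterministic and each of its actions is a convex combination of the outputs of $\ox$ received so far. All our algorithms are of this kind.

\subsection{The hard instances}
Fix a large integer $k$ and set
\[
\rho=1/k,\qquad D=\lceil3\log_2k\rceil+2,\qquad N=2\lfloor k^2/(2D)\rfloor .
\]
The points of $\rho\mathbb Z^D\cap[-1,1]^D$ are called \emph{cells}. In our game the player must have small regret against every point of $[-1,1]^D$. The adversary selects a cell and charges the player for being away from it. When the player arrives, the adversary moves to a new cell without giving up the regret collected so far. The next lemma allows $N$ such moves. Its orthogonal steps are in the spirit of \cite{abrt}.

\begin{lemma}\label{lem:move}
Let $a$ be a cell with $\|a\|^2\le1-D\rho^2$, let $U\in\R^D$, and let $E$ be a set of at most $N$ cells. There is a cell $a'\notin E$ with $\ip U{a'}\ge\ip Ua$ and $\|a'\|^2\le\|a\|^2+D\rho^2$.
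\end{lemma}
\begin{proof}
For $s\in\{0,1\}^D$, the number $k\ip as$ is an integer in $[-kD,kD]$. Since $(2kD+1)N\le3k^3<2^D$, more than $N$ vectors $s$ share the same value. Let $s_0$ minimize $\ip Us$ among them. The corresponding steps $\rho(s-s_0)$ are distinct and orthogonal to $a$. Each has squared norm at most $D\rho^2$ and a non-negative inner product with $U$. All of them lead to cells, and one leads outside $E$.
\end{proof}

To keep the dimension small we use the standard fingerprinting of the greater-than function. The appendix contains a proof.

\begin{lemma}\label{lem:sign}
(1) For $K\ge2$ and $\mu\in(0,1)$ there are $K$ unit vectors in dimension $O(\mu^{-2}\log K)$ whose pairwise inner products lie in $[-\mu,\mu]$.

(2) Let $\Gamma\subset\R$ be finite and $B=\lceil\log_2|\Gamma|\rceil\ge1$. There are maps $\psi,\chi:\Gamma\to[-1,1]^{O(B^5)}$ such that $\phi(a,q):=B^2\ip{\psi(a)}{\chi(q)}$ satisfies $|\phi(a,q)-\mathrm{sign}(a-q)|\le1/2$ for all $a,q\in\Gamma$.
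\end{lemma}

\paragraph*{A signed game.}
Apply Lemma \ref{lem:sign} to the grid $\Gamma=\frac{\rho}{12D}\mathbb Z\cap[-1,1]$. A \emph{pure action} is a point $q\in\Gamma^D$ together with a bit. Its cell is the cell nearest to $q$, with ties broken in a fixed way. Its \emph{label} $j$ consists of its cell and its bit, so each cell has two labels. Give each label a unit vector $r_j$ of dimension $O(D\log k)$, with $|\ip{r_j}{r_{j'}}|\le1/16$ for $j\ne j'$. We represent the pure action by
\[
x^0=\Big(\big(\chi(q_i),\,q_i\chi(q_i)\big)_{i\le D},\ r_j,\ -\tfrac1{16}\Big)\in[-1,1]^{n_0},
\]
and let $\mX^0$ be the convex hull of these vectors.

Fix $\kappa\in[0,1]$ and a set $F$ of \emph{forbidden} labels, containing at most one label of each cell. Let $\mY^0_F\subset[-1,1]^{m_0}$ be the convex hull of the vectors
\[
y^0(a,\pi)=\big((\psi(a_i))_{i\le D},\ \pi\big),\qquad a\text{ a cell},\quad \pi\in\{0\}\cup\{\kappa(r_{j'},1):j'\in F\}.
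\]
The formula
\[
f(x^0,y^0)=\Big(\phi(a_1,q_1),\dots,\phi(a_D,q_D),\ -\sum_iq_i\phi(a_i,q_i)+\ip{\pi}{(r_j,-\tfrac1{16})}\Big)
\]
defines a bi-linear map into $\R^{D+1}$ with coefficients of absolute value at most $B^2$. For $p\in[-1,1]^D$ let $\Psi_p(z)=\ip{(p,1)}z$. On pure actions,
\begin{equation}\label{eq:psi}
\Psi_p(f(x^0,y^0))=\sum_i\phi(a_i,q_i)(p_i-q_i)+\ip\pi{(r_j,-\tfrac1{16})} .
\end{equation}
The target is $S^0=\{z:\Psi_p(z)\le\rho/16\text{ for all }p\in[-1,1]^D\}$.

Given $p$, choose the nearest $q\in\Gamma^D$ and a bit whose label is not forbidden. The sum in \eqref{eq:psi} is then at most $\frac32D\cdot\frac\rho{24D}=\frac\rho{16}$, and the last term is non-positive. This holds for every $y^0(a,\pi)$, and hence on all of $\mY^0_F$. Applying the minimax theorem to $p$ and $x^0$, we find that every $y^0\in\mY_F^0$ has a response $x^0\in\mX^0$ with $f(x^0,y^0)\in S^0$.

\paragraph*{Making the game non-negative.}
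Let $\mX$ and $\mY_F$ be the images of $\mX^0$ and $\mY^0_F$ under
\[
x=\frac{(\one+x^0,\one-x^0)}{2n_0},\qquad y=\frac{(\one+y^0,\one-y^0)}{2m_0}.
\]
Both sets lie in probability simplices. Since $x^0$ is $n_0$ times the difference of the two halves of $x$, and likewise for $y^0$, the map $f$ is bi-linear in $(x,y)$ with coefficients of absolute value at most $C=n_0m_0B^2$. In particular $\|f\|_\infty\le C$ on $\mX\times\mY_F$. Define
\[
\ell(x,y)=\ip\one x\ip\one y\,\one+\frac{(f,-f)}C,\qquad
S=\Big\{\one+\frac{(z,-z)}C:\ z\in S^0,\ \|z\|_\infty\le C\Big\}.
\]
The coefficients of $\ell$ lie in $[0,2]$, and $\one\in S\subseteq[0,2]^{2D+2}$. By Theorem \ref{thm:blackwell}, the instance $(\mX,\mY_F,\ell,S)$ satisfies Assumption \ref{ass}. Its target is positive, and only $\mY_F$ depends on $F$. The numbers $n,m,d,C,\|\ell\|,R_S$ are polylogarithmic in $k$. We let $\ox$ return a minimizing pure action.

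\begin{lemma}\label{lem:reduce}
Let $\gamma\le\rho/(50C(D+1))$, and let $\bar f$ be the average of $f$ over the game. If $\Psi_a(\bar f)\ge\rho/8$ for some cell $a$, then $\dist(\bar\ell_T,((1+\gamma)S)_\downarrow)>\gamma$.
\end{lemma}
\begin{proof}
Otherwise $\bar\ell_T\le(1+\gamma)s+\gamma\one\le s+3\gamma\one$ for some $s=\one+(z,-z)/C\in S$. The two halves of this inequality give $\|\bar f-z\|_\infty\le3\gamma C$. Hence $\Psi_a(\bar f)\le\rho/16+3\gamma C(D+1)<\rho/8$, a contradiction.
\end{proof}

\subsection{The adversary}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that the following holds for all sufficiently small $\gamma>0$, with $P=\log^c(1/\gamma)$. Fix $\ax\ge1$, $\ay\in(0,1]$, a horizon $T$ and an oracle-based player. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] the player makes at most $\gamma^{-2}/P$ calls to $\ox$;
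\item[(b)] $1-\ay\ge P\gamma$ and $T\le(1-\ay)\gamma^{-3}/P$;
\item[(c)] $T\le\gamma^{-3}/P$ and the player makes at most $\gamma^{-2}/P$ calls to $\oy$.
\end{enumerate}
Then there are an instance satisfying Assumption \ref{ass}, oracles with the given ratios, and a sequence of adversary actions, such that $\dist(\bar\ell_T,((1+\gamma)\ax S)_\downarrow)>\gamma$. The instance has a positive target, $R_\mX=R_\mY=1$, and $n,m,d,\|\ell\|,R_S\le P$.
\end{theorem}
\begin{proof}
It suffices to treat $\ax=1$. For a larger ratio, replace $\mX$ by $\conv(\mX\cup\ax^{-1}\mX)$ and $S$ by $\ax^{-1}S$, and keep the same oracle.

Let $c_2$ be a constant with $C(D+1)\le\log^{c_2}k$ for large $k$, and take $k=\lfloor1/(50\gamma\log^{c_2}(1/\gamma))\rfloor$. Then Lemma \ref{lem:reduce} applies. For a large enough $c$, the parameters of the instance are at most $P$, and
\begin{equation}\label{eq:par}
\rho\le P\gamma,\qquad N/2\ge\gamma^{-2}/P,\qquad kN/2\ge\gamma^{-3}/P .
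\end{equation}
The set $F$ starts empty and grows during the game. The player is deterministic, so it is enough that all answers and actions be valid for the final $F$.

\emph{The oracle for $\mY$.} In case (a), $F$ stays empty and $\oy$ is exact.

In case (b), let $\kappa=1-\ay$ and let $\oy$ return an exact maximizer over $\mY_\emptyset\subseteq\mY_F$. Setting $\pi$ to zero turns any $y\in\mY_F$ into a point $y'\in\mY_\emptyset$ with $y\le(1+\kappa)y'$. Since $\ay(1+\kappa)\le1$, this oracle has ratio $\ay$ for every $F$.

In case (c), let $\kappa=1$. Call a label \emph{available} if the other label of its cell is not forbidden. The oracle returns a maximizer among the images of all $y^0(a,\pi)$ in which $\pi$ is zero or comes from an available label, with ties broken in a fixed order. The label used in the answer, if any, is added to $F$. Every label of the final $F$ was available at all times, so each answer is an exact maximizer over the final $\mY_F$.

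\emph{The actions.} In case (a), call a cell \emph{spent} if it is the cell of an output of $\ox$. In the other cases, call it spent if one of its labels is forbidden. The adversary keeps a current cell $a$, initially $0$. After seeing $x_t$, it writes $x_t$ as a distribution over pure actions, supported on outputs of $\ox$, and proceeds as follows.
\begin{enumerate}
\item If $a$ is spent, it moves to the cell given by Lemma \ref{lem:move}. Here $E$ is the set of spent cells, and $U$ consists of the first $D$ coordinates of $\sum_{s<t}f(x_s,y_s)$.
\item In cases (b) and (c), if the cell $a$ has probability at least $1/2$ and fewer than $N/2$ penalties have been issued, it issues a \emph{penalty}: it forbids the more probable label $j$ of $a$ and plays $y^0(a,\kappa(r_j,1))$. In every other situation it plays $y^0(a,0)$.
\end{enumerate}
A penalty is issued only on an unspent cell, so no cell gets two forbidden labels. By \eqref{eq:par}, at most $N$ cells are ever spent. Each move leaves a spent cell for good, so there are at most $N$ moves. Before each move, $\|a\|^2\le(N-1)D\rho^2\le1-D\rho^2$, as Lemma \ref{lem:move} requires.

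\emph{The regret.} Let $a^t$ be the cell used on round $t$, and let $g_t=\Psi_{a^t}(f(x_t,y_t))$. A move does not decrease $\Psi_a(\sum_{s<t}f(x_s,y_s))$, so $T\,\Psi_{a^T}(\bar f)\ge\sum_tg_t$. By Lemma \ref{lem:reduce}, it remains to show that $\sum_tg_t\ge T\rho/8$.

Consider \eqref{eq:psi} with $p=a=a^t$. By Lemma \ref{lem:sign}, its sum is at least $\frac12\|a-q\|_1$. It is therefore non-negative, and it is at least $\rho/4$ when the cell of $q$ is not $a$. In case (a), the cell $a^t$ has probability zero, so $g_t\ge\rho/4$ on every round.

In cases (b) and (c), the hypotheses and \eqref{eq:par} give $\kappa\ge\rho$ and $T\rho\le\kappa N/2$. On a penalty round the label $j$ has probability at least $1/4$, so
\[
g_t\ge\kappa\Big(\frac14-\frac1{16}-\frac1{16}\Big)=\frac\kappa8 .
\]
On all other rounds $g_t\ge0$. If $N/2$ penalties are issued, then $\sum_tg_t\ge\kappa N/16\ge T\rho/8$. If fewer are issued, then on each round without a penalty the cell $a^t$ has probability below $1/2$. Hence $g_t\ge\rho/8$ on every round, which completes the proof.
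\end{proof}

Cases (a) and (b) show that the exponents of $\gamma$ in Theorem \ref{thm:both} cannot be lowered, even at the price of factors polynomial in the dimensions. Case (b) also matches the factor $1-\ay$ in $T_0$ when $1/2\le\ay\le1-P\gamma$. Finally, take $\ay=1$ and $\gamma=\log^{c'}(T)/\sqrt T$ for a large constant $c'$. Cases (a) and (c) then show that the rate of Theorem \ref{thm:exact} requires $\tilde\Omega(T)$ calls to each oracle.

\appendix
\section{Proof of Lemma \ref{lem:allow}}
We first construct a subroutine $\mathrm{Opt}(S,w,\eta)$. Given $w\ge0$ and $\eta>0$, it returns a vector $z\ge0$ in $(S+\eta\one)_\downarrow$ with $\ip wz\ge h_{S_+}(w)$.

Rescale $S$ and $\eta$ so that $S\subseteq[-1,1]^d$, and let $\delta=\min\{1,\eta/(3d)\}$. The set $S_+$ is non-empty by \eqref{eq:resp}. Since $w\ge0$, the value $h_{S_+}(w)$ is attained at some $z^*\in S\cap\R^d_+$. Put
\[
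Q=\one-z^*+[0,\delta]^d\subseteq[0,1+\delta]^d .
\]
Let $\mO(c)=\one-s(c)$, where $s(c)$ maximizes $\ip c\cdot$ over $S$. Run $\mathrm{CP}(d,\delta)$ and treat a proposal $p$ as follows.
\begin{enumerate}
\item If $p(i)>1+\delta$ for some $i$, answer with the cut $e_i$, which spares $Q$.
\item Otherwise apply Lemma \ref{lem:dom}. If it returns a vector $c$, then $\ip cp<\ip c{\mO(c)}\le\ip c{\one-z^*}$. Answer with the cut $-c$, which spares $Q$.
\item If it returns a convex combination, then $\one-s\le p+2d\delta\one$ for some $s\in S$. Record $z=(1+\delta)\one-p$, which satisfies $0\le z\le s+\eta\one$, and answer with the cut $w$.
\end{enumerate}
When the method stops, some cut has failed to spare $Q$, and it must be of the third kind. So $\ip w{p'}\ge\ip wp$ for some $p'\in Q$ and some $p$ whose vector $z$ was recorded. For this vector, $\ip wz\ge\ip w{(1+\delta)\one-p'}\ge\ip w{z^*}$. The subroutine returns the recorded vector with the largest $\ip wz$. It performs at most $M(d,\delta)^2$ linear optimizations.

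Now let $\eta=\zeta/3$ and define
\[
\sigma(w)=\mathrm{Opt}(S,w,\eta)+\eta\one,\qquad b=\frac1d\sum_{i=1}^d\mathrm{Opt}(S+2\eta\one,e_i,\eta).
\]
Then $\sigma(w)>0$ and $\sigma(w)\in(S+2\eta\one)_\downarrow$, and $\ip w{\sigma(w)}\ge v(w)$ by \eqref{eq:value}. All summands of $b$ are non-negative points of $(S+\zeta\one)_\downarrow$. The $i$th coordinate of the $i$th summand is at least the $i$th coordinate of $\sigma(w)$. Hence $b\in(S+\zeta\one)_\downarrow$ and $db\ge\sigma(w)>0$. \qed

\section{Proof of Lemma \ref{lem:sign}}
For part (1), draw the vectors independently and uniformly from $\{\pm J^{-1/2}\}^J$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-J\mu^2/2}$. A union bound succeeds for some $J=O(\mu^{-2}\log K)$.

For part (2), encode the elements of $\Gamma$ by $B$-bit strings, preserving their order. Use part (1) with $\mu=1/(2B^2)$ to assign a unit vector $t_s$ of dimension $O(B^5)$ to each binary string $s$ of length at most $B$. Let $q[i]$ be the prefix of length $i$ of the string of $q$. Let $a\{i\}$ be the prefix $a[i]$ with its last bit flipped. Let $\varepsilon_i(a)$ be $1$ if the $i$th bit of $a$ is $1$, and $-1$ otherwise. Define
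\[
\chi(q)=\frac1B\sum_{i=1}^Bt_{q[i]},\qquad\psi(a)=\frac1B\sum_{i=1}^B\varepsilon_i(a)\,t_{a\{i\}} .
\]
We have $a\{i\}=q[i']$ exactly when $i=i'$ is the first position at which the strings of $a$ and $q$ differ, and then $\varepsilon_i(a)=\mathrm{sign}(a-q)$. So in the expansion of $B^2\ip{\psi(a)}{\chi(q)}$, the pairs of equal strings contribute exactly $\mathrm{sign}(a-q)$. The other pairs contribute at most $B^2\mu=1/2$ in absolute value. \qed

\end{document}
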